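\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vps}{\boldsymbol{\varepsilon}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\noindent\textsc{Proof of #1.}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Which Missing-Data Patterns Preserve the Joint Law of Minima\\[3pt]
and Maxima of Stationary Gaussian Sequences?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}: Suppose that terms of a stationary Gaussian sequence go missing independently of their values. Under Berman's condition $\rho_n\ln n\to0$, the joint limit law of the complete and incomplete extremes depends on the missing-data pattern only through the proportion observed. We determine exactly which patterns keep this law, up to a random centring, under longer memory. Let $L_n\ge1$ be non-decreasing with $L_n/\ln n\downarrow0$. The law holds for all sequences with $\rho_n\ln n=O(L_n)$ if and only if the autocorrelation of the pattern, computed on the $n/\sqrt{L_n}$ places after time $n$, tends to zero in the power mean of order $L_n$. The pattern may be random or deterministic and need not be stationary. For a stationary pattern, the law holds for all sequences with $\rho_n\to0$ if and only if, for each $\eta>0$, only $O(n^{1-c})$ of the first $n$ lags have autocorrelation of size at least $\eta$, for some $c>0$.

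\medskip
\noindent{\bf Key words}: incomplete sample; maxima and minima; Berman condition; strong dependence; selection rule.

\section{Introduction}

Let $X=\{X_n,n\in\mathbb Z\}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and correlations $\rho_n=\E X_0X_n$. Let $\varepsilon_i$ equal $1$ if $X_i$ is observed and $0$ otherwise. We call $\vps=\{\varepsilon_i,i\ge1\}$ the \emph{pattern}. Throughout, $\vps$ is independent of $X$ and
\begin{equation}\label{prop}
\frac1n\sum_{i=1}^n\varepsilon_i\to\cP\quad\text{in probability}
\end{equation}
for some random variable $\cP$. Write $M_n,m_n$ for the maximum and minimum of $X_1,\dots,X_n$. Write $M_n(\vps),m_n(\vps)$ for those of the observed terms, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Put $b_n=\sqrt{2\ln n}$ and $\Lambda(x)=\exp(-e^{-x})$. Given centrings $U_n,V_n$ and reals $x_2<x_1$, $y_2<y_1$, define
\[
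\mathcal A_n=\Big\{M_n(\vps)\le U_n+\frac{x_2}{b_n},\ \ M_n\le U_n+\frac{x_1}{b_n},\ \
m_n(\vps)>V_n-\frac{y_2}{b_n},\ \ m_n>V_n-\frac{y_1}{b_n}\Big\}.
\]
Under Berman's condition $\rho_n\ln n\to0$ (see \cite{Berman}), the theorem of Hashorva and Weng \cite{HW} gives, with the classical constants $U_n=-V_n$,
\begin{equation}\label{HW}
\lim_{n\to\infty}\PP(\mathcal A_n)=\E\big\{\Lambda^{\cP}(x_2)\Lambda^{1-\cP}(x_1)\Lambda^{\cP}(y_2)\Lambda^{1-\cP}(y_1)\big\}.
\end{equation}
Their theorem joins the result of Davis \cite{Davis} on maxima and minima to those of Mladenovi\'c and Piterbarg \cite{MP} and Krajka \cite{Krajka} on incomplete samples. It yields the law of the loss caused by the missing data,
\begin{equation}\label{Mittal}
\lim_{n\to\infty}\PP\{b_n(M_n-M_n(\vps))\le x\}=\E h_x(\cP),\qquad h_x(p)=\frac{p}{p+(1-p)e^{-x}},\quad x>0,
\end{equation}
which goes back to Mittal \cite{Mittal} for deterministic subsamples.

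Mittal also proved \eqref{Mittal} for convex $\rho_n\to0$ with $\rho_n\ln n\uparrow\infty$. Further results on incomplete samples under strong dependence are given in \cite{CP,HPW,FT}, and in \cite{PWN}, where the centring is by the sample mean as in \cite{McC}. These results concern correlations that are nearly constant over long ranges of lags, for instance $\rho_n\ln n\to\gamma$. The dependence then moves the whole sample up or down together, so the pattern again enters only through \eqref{prop}. A flatness assumption is also made in the recent work \cite{LM} on complete samples.

This leaves open whether \eqref{HW} and \eqref{Mittal} survive when only the size of the correlations is known. We show that the answer depends on the pattern, and we give a necessary and sufficient condition for each regular decay rate between Berman's condition and $\rho_n\to0$. The condition involves two scales. A sequence with $\rho_n\ln n=O(L_n)$ can place its largest values in a structured set of density $e^{-O(L_n)}$. It can also place them in a final stretch of the sample whose length is of order $n/\sqrt{L_n}$. We prove that these are the only obstructions, and that second moments of the pattern detect them.

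For example, every mixing stationary pattern preserves the law (with random centring) for all sequences with $\rho_n\to0$, and so does the deterministic Thue--Morse pattern. Every non-constant periodic pattern destroys it for some sequence with $\rho_n=O(1/\ln n)$. The result is an analogue, for extremes, of the Kamae--Weiss description of the subsequences that preserve normality of numbers \cite{Kamae}.

Section 2 states the criterion and gives examples. Section 3 describes the limits that can arise for an arbitrary pattern and contains the proofs.

\section{Main Result}

We first fix the classes of sequences and the property to be characterized.

\medskip\noindent
{\bf Definition}: A \emph{rate} is a non-decreasing sequence $L=\{L_n,n\ge2\}$ with $L_n\ge1$ such that $L_n/\ln n$ is non-increasing and tends to $0$. The class $\cG(L)$ consists of all $X$ with $\rho_n\ln n=O(L_n)$.

\medskip\noindent
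No condition on signs, monotonicity or convergence is placed on $\rho_n\ln n$.

\medskip\noindent
{\bf Definition}: The pattern $\vps$ is \emph{faithful} for $X$ if there are functions $U_n,V_n$ of $X_1,\dots,X_n$ such that
\begin{equation}\label{faith}
\lim_{n\to\infty}\E\{\varphi(\cP)\I(\mathcal A_n)\}
=\E\big\{\varphi(\cP)\Lambda^{\cP}(x_2)\Lambda^{1-\cP}(x_1)\Lambda^{\cP}(y_2)\Lambda^{1-\cP}(y_1)\big\}
\end{equation}
for all $x_2<x_1$, $y_2<y_1$ and all continuous $\varphi$ on $[0,1]$.

\medskip\noindent
The weight $\varphi$ says that the convergence is joint with $\cP$. It can be dropped if $\cP$ is constant.

Put $e_i=\varepsilon_i-\cP$ and $\kappa(i,j)=\E e_ie_j$. For real $s\ge1$, with $\ell=\lceil n/\sqrt s\,\rceil$, define
\begin{equation}\label{D}
\gamma_{n,s}(h)=\frac1\ell\sum_{i=n+1}^{n+\ell}\kappa(i,i+h),\qquad
D_n(s)=\Big(\frac1\ell\sum_{h=0}^{\ell-1}|\gamma_{n,s}(h)|^s\Big)^{1/s}.
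\end{equation}
Note that $|\gamma_{n,s}|\le1$. Hence, if $\alpha$ is the proportion of the lags $0\le h<\ell$ with $|\gamma_{n,s}(h)|\ge\eta$, then
\begin{equation}\label{count}
\eta\,\alpha^{1/s}\le D_n(s)\le\eta+\alpha^{1/s}.
\end{equation}

\begin{theo}\label{main}
Let $L$ be a rate and let $\vps$ be a pattern, independent of the data, satisfying \eqref{prop}. The following are equivalent.
\begin{enumerate}
\item[(i)] $D_n(L_n)\to0$ as $n\to\infty$.
\item[(ii)] $\vps$ is faithful for every $X\in\cG(L)$.
\item[(iii)] For every $X\in\cG(L)$, every $x>0$ and every continuous $\varphi$,
\[
\lim_{n\to\infty}\E\big\{\varphi(\cP)\,\I\big(b_n(M_n-M_n(\vps))\le x\big)\big\}=\E\{\varphi(\cP)h_x(\cP)\}.
\]
\end{enumerate}
The centrings in (ii) can be chosen independently of the pattern.
\end{theo}

The criterion simplifies at the two ends of the scale.

\begin{cor}\label{cor}
a) $\vps$ is faithful for every $X$ with $\rho_n\to0$ if and only if $D_n(s_n)\to0$ whenever $1\le s_n=o(\ln n)$.

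b) Let $\vps$ be strictly stationary and put $\kappa(h)=\E e_1e_{1+h}$. Then $\vps$ is faithful for every $X$ with $\rho_n\to0$ if and only if for each $\eta>0$ there is $c>0$ with
\begin{equation}\label{power}
\#\{0\le h<n:|\kappa(h)|\ge\eta\}=O(n^{1-c}).
\end{equation}
It is faithful for every $X$ with $\rho_n\ln n=O(1)$ if and only if the spectral measure of $\{e_i\}$ has no atoms.

c) A deterministic pattern is faithful for every $X$ with $\rho_n\ln n=O(1)$ if and only if
\[
\sup_{\omega\in\mathbb R}\Big|\sum_{j=1}^ne_j\exp(\mathrm ij\omega)\Big|=o(n).
\]
\end{cor}

\noindent{\bf Remarks}: a) Random centring cannot be avoided in (ii): the limit of $M_n$ is not Gumbel when $\rho_n\ln n\to\gamma\in(0,\infty)$, see \cite{MY}. Statement (iii) involves no centring.

\noindent b) If $\cP$ is constant and (i) holds, the centred pairs $(M_n(\vps),M_n)$ and $(m_n(\vps),m_n)$ are asymptotically independent for every $X\in\cG(L)$.

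\noindent c) For any pattern and any $X$ with $\rho_n\to0$, subsequential limits still have the form \eqref{HW}, but with one random proportion for the maxima and another for the minima. See Proposition \ref{form}.

\medskip\noindent
{\bf Example 1}. Suppose that $\sup_i|\kappa(i,i+h)|\to0$ as $h\to\infty$, however slowly. This covers exchangeable patterns and mixing stationary patterns. Then $\alpha=O(1/\ell)$ in \eqref{count}, so $\vps$ is faithful for every $X$ with $\rho_n\to0$.

\medskip\noindent
{\bf Example 2}. A non-constant periodic pattern fails Corollary \ref{cor}\,c). For each such pattern, Berman's $o(1/\ln n)$ therefore cannot be replaced by $O(1/\ln n)$ in \eqref{Mittal}.

\medskip\noindent
{\bf Example 3}. For a deterministic pattern, Parseval's identity gives
\begin{equation}\label{pars}
\frac1\ell\sum_{h<\ell}\gamma_{n,s}(h)^2\le\frac1{\ell^2}\sup_\omega\Big|\sum_{j=n+1}^{n+2\ell}e_j\exp(\mathrm ij\omega)\Big|^2 .
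\end{equation}
Let $\varepsilon_j$ be the parity of the binary digit sum of $j$ (the Thue--Morse pattern). Gelfond's estimate \cite{Gelfond} bounds the exponential sum over a dyadic block of length $2^r$ by $O(3^{r/2})$, uniformly in $\omega$. An interval is a union of dyadic blocks, at most two of each length, so the right side of \eqref{pars} is $O(\ell^{-2/5})$. By \eqref{count}, this pattern is faithful for every $X$ with $\rho_n\to0$.

\medskip\noindent
{\bf Example 4}. Let the $\varepsilon_i$ be independent with mean $p\in(0,1)$, except for outages $(2^j,2^j+t_j]$ on which $\varepsilon_i=0$. If $t_j=o(2^j)$, then \eqref{prop} holds with $\cP=p$. For $h\ge1$, $\gamma_{n,s}(h)$ is $p^2$ times the proportion of $i\in(n,n+\ell]$ for which both $i$ and $i+h$ lie in outages. Hence (i) holds if and only if $t_j=o(2^j/\sqrt{L_{2^j}})$. Outages that are invisible in \eqref{prop} can thus change the limit law.

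\section{Further Results and Proofs}

We use four standard facts about a centred Gaussian vector $W$ that has a density and covariance matrix $(c_{ij})$ with $c_{ii}\le1$. For the first three see \cite{Chatterjee}; the fourth is \cite[Theorem 4.2.1]{LLR}. Let $M=\max_i(\mu_i+W_i)$ with constants $\mu_i$, and let $I$ be the maximizing index.
\begin{enumerate}
\item[(G1)] If $(\xi,W)$ is centred Gaussian and $F$ is Lipschitz, then $\E\,\xi F(W)=\sum_i\Cov(\xi,W_i)\E\,\partial_iF(W)$.
\item[(G2)] $\Var M\le1$, and $\PP\{M\le\E M-t\}\le e^{-t^2/2}$ for $t>0$.
\item[(G3)] Let $I^t$ be the maximizing index when $W$ is replaced by $tW+\sqrt{1-t^2}W'$, with $W'$ an independent copy. Then $\Var M=\int_0^1\E c_{I,I^t}\,dt$, and $\PP\{I\in B,I^t\in B\}\le\PP\{I\in B\}^{2/(1+t)}$ for every set $B$.
\item[(G4)] If $W$ and $\widetilde W$ have unit variances and $r_{ij}=\max(|c_{ij}|,|\tilde c_{ij}|)$, then
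\[
\PP\{\max_iW_i\le u\}-\PP\{\max_i\widetilde W_i\le u\}\le\frac1{2\pi}\sum_{i<j}\frac{(c_{ij}-\tilde c_{ij})^+}{(1-r_{ij}^2)^{1/2}}\exp\Big(-\frac{u^2}{1+r_{ij}}\Big).
\]
\end{enumerate}

From now on $\rho_n\to0$. The spectral measure of $X$ then has infinite support, so $(X_1,\dots,X_n)$ has a density and $\sup_{h\ge1}|\rho_h|<1$. Let $X_{1,n}>\dots>X_{n,n}$ be the order statistics. Let $I_l=I^+_{l,n}$ be the position of the $l$th largest term and $I^-_{l,n}$ that of the $l$th smallest. Put $\theta_n=\sup_{h\ge\sqrt n}|\rho_h|$. For a rate $L$ we have
\begin{equation}\label{rate}
L_n\le L_N\le2L_n\quad(n\le N\le n^2),\qquad \theta_n=O(L_n/\ln n)\quad(X\in\cG(L)).
\end{equation}
Intervals of indices are intervals of integers, and $C$ denotes constants that do not depend on $n$.

\subsection{The form of the limit}

\begin{lem}\label{sep}
Fix $k$. Then $X_{k,n}/b_n\to1$ in $L^1$. With probability tending to $1$, the $2k$ positions $I^\pm_{l,n}$, $l\le k$, are more than $\sqrt n$ apart.
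\end{lem}

\pf{Lemma \ref{sep}}
We have $\E M_n\le b_n$. Slepian's inequality applied to $X_d,X_{2d},\dots$ gives $\liminf\E M_n/b_n\ge(1-\sup_{h\ge d}|\rho_h|)^{1/2}$ for every $d$. With (G2), this gives $M_n/b_n\to1$ in $L^1$. The first claim follows, since $X_{k,n}$ lies between $M_n$ and the least of the maxima over $k$ disjoint blocks of length $\lfloor n/k\rfloor$.

If $u=u(n)\sim b_n$, then
\begin{equation}\label{near}
n\sum_{1\le h\le\sqrt n}\exp\Big(-\frac{u^2}{1+\max(|\rho_h|,1/5)}\Big)\to0 .
\end{equation}
Indeed, each of the finitely many $h$ with $|\rho_h|>1/5$ contributes $n^{1-2/(1+|\rho_h|)+o(1)}$, and the others contribute at most $n^{3/2-5/3+o(1)}$ in total. By the first claim and symmetry, we can choose $u\sim b_n$ so that all $2k$ extreme terms exceed $u$ in modulus with probability tending to $1$. Since $\PP\{|X_0|>u,|X_h|>u\}\le4\exp(-u^2/(1+|\rho_h|))$, the second claim follows from \eqref{near}.
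\QED

Let $J=(J^+,J^-)$ be the sets of positions of the $k$ largest and the $k$ smallest terms. List them in order of time, as $J^+=\{j_1<\dots<j_k\}$ and $J^-=\{j_{k+1}<\dots<j_{2k}\}$. Put
\[
Y_l=b_n(X_{j_l}-X_{k+1,n})\quad(l\le k),\qquad Y_l=b_n(X_{n-k,n}-X_{j_l})\quad(l>k).
\]
The next lemma is an asymptotic form of R\'enyi's representation. We derive it from the Stein equation for the exponential law.

\begin{lem}\label{renyi}
Let $E$ be a vector of $2k$ independent standard exponential variables. For every bounded, almost everywhere continuous $\psi$ on $(0,\infty)^{2k}$,
\[
\sup_{|a|\le1}\big|\E\{a(J)\psi(Y)\}-\E a(J)\,\E\psi(E)\big|\to0,
\]
where the supremum is over all functions $a$ of $J$ bounded by $1$.
\end{lem}

\pf{Lemma \ref{renyi}}
It suffices to treat an arbitrary sequence $a=a_n$ with $0\le a\le1$. Let $n\ge2k+2$. For a possible value $A=(A^+,A^-)$ of $J$, with elements $j_l$ listed as above, define
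\[
y^A_l(x)=b_n\Big(x_{j_l}-\max_{i\notin A^+}x_i\Big)\quad(l\le k),\qquad
y^A_l(x)=b_n\Big(\min_{i\notin A^-}x_i-x_{j_l}\Big)\quad(l>k).
\]
Then $J=A$ exactly when all $y_l^A(X)$ are positive, and in that case $Y=y^A(X)$.

First let $\psi$ be bounded and Lipschitz on $\mathbb R^{2k}$ and zero outside $(0,\infty)^{2k}$. Apply (G1) with $F=\psi\circ y^A$ and $\xi=\pm X_{j_l}$, taking the plus sign for $l\le k$. Off $\{J=A\}$, both $F$ and its gradient vanish almost surely. On $\{J=A\}$ we have $\pm\partial_{j_l}F=b_n\partial_l\psi(Y)$. The other partial derivatives are $O(b_n)$, and they vanish except at the positions $I^\pm_{m,n}$, $m\le k+1$. Multiplying by $a(A)/b_n$ and summing over $A$ gives
\[
\E\Big\{a(J)\frac{\pm X_{j_l}}{b_n}\psi(Y)\Big\}=\E\{a(J)\partial_l\psi(Y)\}+O\big(\E\max|\rho_{i-i'}|\big),
\]
where the maximum is over distinct $i,i'$ among those $2k+2$ positions. By Lemma \ref{sep},
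\begin{equation}\label{stein}
\E\{a(J)(\partial_l\psi-\psi)(Y)\}\to0,\qquad l\le2k.
\end{equation}

Take $a=1$ and $\psi(y)=(1-e^{-t\min_ly_l})^+$, and sum \eqref{stein} over $l$. This gives $\E e^{-t\min_lY_l}\to2k/(2k+t)$ for $t>0$, so $\min_lY_l$ has an exponential limit law.

Next take $\psi_{\mathbf t}(y)=\prod_l(1-e^{-t_ly_l})^+$ with $\mathbf t\in(0,\infty)^{2k}$. Then \eqref{stein} reads
\[
\frac{1+t_l}{t_l}\,\E\{a(J)\psi_{\mathbf t}(Y)\}=\E\Big\{a(J)\prod_{m\ne l}(1-e^{-t_mY_m})\Big\}+o(1).
\]
The expectation on the right does not involve $t_l$, and $\E\psi_{\mathbf t}(E)=\prod_lt_l/(1+t_l)$. Changing one coordinate at a time, we see that $T_n(\mathbf t)=\E\{a(J)\psi_{\mathbf t}(Y)\}/\E\psi_{\mathbf t}(E)$ satisfies $T_n(\mathbf t)-T_n(\mathbf t')\to0$ for all $\mathbf t,\mathbf t'$. By the limit law of $\min_l Y_l$, the quantity $\limsup_n|T_n(\mathbf t')-\E a(J)|$ tends to $0$ as all $t_l'\to\infty$. So the claim holds for $\psi_{\mathbf t}$.

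The span of the $\psi_{\mathbf t}$ is an algebra, which is dense in $C_0((0,\infty]^{2k})$ by the Stone--Weierstrass theorem. Along any subsequence on which $\E a(J)\to c$, the measures $\E\{a(J)\I(Y\in\cdot)\}$ therefore converge vaguely to $c$ times the law of $E$. The total masses also converge, so the convergence is weak, and the lemma follows.
\QED

The lemma leads to randomly shifted Poisson limits, of the kind familiar from log-correlated fields \cite{BL}. What matters here is how the pattern marks the points.

\begin{prop}\label{form}
Let $\rho_n\to0$. There are functions $U_n,V_n$ of $X_1,\dots,X_n$ with the following property. For every pattern, every sequence of sample sizes tending to infinity has a subsequence along which
\begin{align}
\E\{\varphi(\cP)\I(\mathcal A_n)\}&\to\E\big\{\varphi(\cP)\Lambda^{\cP^+}(x_2)\Lambda^{1-\cP^+}(x_1)\Lambda^{\cP^-}(y_2)\Lambda^{1-\cP^-}(y_1)\big\},\label{f1}\\
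\E\{\varphi(\cP)\I(b_n(M_n-M_n(\vps))\le x)\}&\to\E\{\varphi(\cP)h_x(\cP^+)\},\label{f2}\\
\E\kappa(I^\pm_{l,n},I^\pm_{m,n})&\to\E(\cP^\pm-\cP)^2\qquad(l\ne m)\label{f3}
\end{align}
for all continuous $\varphi$ and all $x_2<x_1$, $y_2<y_1$, $x>0$. Here $\cP^+,\cP^-$ are $[0,1]$-valued random variables defined jointly with $\cP$.
\end{prop}

\pf{Proposition \ref{form}}
Let $g_l^\pm=b_n|X_{I^\pm_{l,n}}-X_{I^\pm_{l+1,n}}|$ be the gaps and $\zeta_l^\pm=\varepsilon_{I^\pm_{l,n}}$ the marks. By Lemma \ref{renyi}, the gaps converge to independent exponential variables with means $1/l$. These can be written as $\ln(\Gamma^\pm_{l+1}/\Gamma^\pm_l)$, where $\Gamma^+,\Gamma^-$ are the arrival times of two independent unit Poisson processes.

Choose $k_n\to\infty$ so slowly that the law of $(g^\pm_l)_{l<k_n}$ is eventually within Prokhorov distance $k_n^{-2}$ of the corresponding limit law. Set
\[
U_n=X_{k_n,n}+\frac{\ln k_n}{b_n},\qquad V_n=X_{n+1-k_n,n}-\frac{\ln k_n}{b_n}.
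\]
For fixed $l<k$,
\[
b_n(X_{l,n}-U_n)=\Big(\sum_{m=l}^{k-1}g^+_m-\ln k\Big)+\Big(\sum_{m=k}^{k_n-1}g_m^+-\ln\frac{k_n}k\Big).
\]
The last bracket converges in law to $\ln(k/\Gamma_k^+)$, which tends to $0$ as $k\to\infty$. The same holds for the minima. Hence $b_n(X_{l,n}-U_n)$ and $b_n(V_n-X_{n+1-l,n})$ converge to $-\ln\Gamma^\pm_l$, jointly with any variables that converge jointly with the gaps.

Pass to a subsequence along which $(\cP,\zeta^+,\zeta^-)$ converges in law. Apply Lemma \ref{renyi} with $a(A)=\E\{\varphi(\cP)\I(\varepsilon_{j_l}=w_l,\,l\le2k)\}$, where $w\in\{0,1\}^{2k}$ and $j_l$ are the elements of $A$. It shows that $\cP$ and the marks, listed in order of time, are asymptotically independent of $Y$. The ranks within the two halves of $E$ are independent uniform permutations, independent of the order statistics. In the limit, therefore, $(\cP,\zeta^+,\zeta^-)$ is independent of the gaps, and its law is unchanged when $\zeta^+$ and $\zeta^-$ are permuted separately. By de Finetti's theorem there are $\cP^\pm$ such that, given $(\cP,\cP^+,\cP^-)$, the limiting marks $\zeta^\pm_l$ are independent Bernoulli variables with means $\cP^\pm$. This gives \eqref{f3}.

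The events in \eqref{f1} and \eqref{f2} are determined by the first $k$ marked points at each end, outside an event whose limiting probability vanishes as $k\to\infty$. The points $-\ln\Gamma_l^\pm$ form Poisson processes with intensity $e^{-x}dx$, so thinning gives \eqref{f1}. The sum of the first $l-1$ limiting gaps has distribution function $(1-e^{-x})^{l-1}$, and $\sum_{l\ge1}p(1-p)^{l-1}(1-e^{-x})^{l-1}=h_x(p)$. This gives \eqref{f2}.
\QED

\subsection{Sufficiency}

By \eqref{f3}, we have to control $\E\kappa(I_1,I_2)$. We show that the law of $(I_1,I_2)$ is almost invariant under shifts much shorter than $n/\sqrt{L_n}$, and that it avoids very sparse sets. The first lemma is Chatterjee's hypercontractive variance bound \cite{Chatterjee}, also used in \cite{LM}. We include the proof because we need to allow means.

\begin{lem}\label{var}
Let $W=(W_1,\dots,W_m)$, $m\ge2$, be as in (G1)--(G3), with $|c_{ij}|\le\theta$ for $|i-j|\ge\sqrt m$ and $\E\max_iW_i\ge0.9\,b_m$. If all $|\mu_i|\le b_m/20$, then
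\[
\Var\max_i(\mu_i+W_i)\le\theta+C_0/\ln m,
\]
where $C_0$ is an absolute constant.
\end{lem}

\pf{Lemma \ref{var}}
By (G2) we may take $m$ large. Cover $[1,m]$ by intervals $B$ of length $2\lceil\sqrt m\,\rceil$, each point lying in at most two of them, so that any two points at distance less than $\sqrt m$ lie in a common interval. By (G2),
\[
\PP\{I\in B\}\le\PP\{M\le0.8\,b_m\}+\sum_{i\in B}\PP\{W_i>0.75\,b_m\}\le m^{-1/400}+4m^{-1/16}\le m^{-1/500}.
\]
Thus (G3) gives $\PP\{|I-I^t|<\sqrt m\}\le\sum_B\PP\{I\in B\}^{2/(1+t)}\le2m^{-(1-t)/1000}$. Insert this in the variance formula in (G3) and integrate over $t$.
\QED

In the rest of this subsection $\ell_n=\lceil n/\sqrt{L_n}\,\rceil$. Stationarity restricts the location of a maximum in the interior of the sample but allows it to stick to the ends, see \cite{SS}. The next lemma limits how close to the ends it can be.

\begin{lem}\label{shift}
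Let $X\in\cG(L)$, $\delta\in(0,1)$ and $m=\lceil\delta\ell_n\rceil$. Uniformly in $0\le t\le m$, the laws of $(I_1,I_2)$ and $(I_1+t,I_2+t)$ are within total variation distance $C\delta+o(1)$, where $C$ does not depend on $\delta$.
\end{lem}

\pf{Lemma \ref{shift}}
Let $N=n+m$, and let $j_1<j_2$ be the positions of the two largest terms in $[1,N]$. If both lie in $(m,n]$, then $[1,n]$ and $[1+t,n+t]$ have the same two largest terms. By stationarity and time reversal, the distance is thus at most $2\PP\{j_2>n\}$.

If $j_2>n$ and $Y_2>Y_1+1$, then $b_N(M_N-M_n)>1$. Since $\PP\{E_2>E_1+1\}=1/(2e)$, Lemma \ref{renyi} with $k=2$ gives
\[
\PP\{j_2>n\}\le2e\,b_N\E(M_N-M_n)+o(1).
\]
The increment $\E(M_{j+1}-M_j)=\E(X_0-\max_{1\le i\le j}X_{-i})^+$ is non-increasing in $j$. Put $r=\lfloor n/2\rfloor$ and let $M_r'$ be the maximum over $(r,2r]$. Then
\[
\E(M_N-M_n)\le\frac mr\,\E(M_{2r}-M_r)=\frac m{2r}\,\E|M_r'-M_r|\le\frac mr\sqrt{\Var M_r}.
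\]
By Lemmas \ref{sep} and \ref{var} and by \eqref{rate}, $\Var M_r\le CL_n/\ln n$. So $b_N\E(M_N-M_n)\le Cm\sqrt{L_n}/n\le C\delta+o(1)$.
\QED

\begin{lem}\label{spread}
Let $X\in\cG(L)$. Let $B_n\subset[1,n]^2$ be such that, for every $K$, $|B_n|\le n^2e^{-KL_n}$ for all large $n$. Then $\PP\{(I_1,I_2)\in B_n\}\to0$.
\end{lem}

\pf{Lemma \ref{spread}}
Let $\overline\Phi$ be the standard normal tail, define $u_n$ by $n\overline\Phi(u_n)=1$, and put $u=u_n-tL_n/b_n$ with $t>0$ fixed. Note that $u\sim b_n$. Compare $X$ with the vector whose correlations all equal $\theta_n$. By (G4) and \eqref{near},
\[
\PP\{M_n\le u\}\le\PP\{\sqrt{1-\theta_n}\,M_n^*+\sqrt{\theta_n}\,\xi\le u\}+o(1),
\]
where $M_n^*$ is the maximum of $n$ independent standard normal variables and $\xi$ is another one. The variables $b_n(M_n^*-u_n)$ are tight and $\theta_nb_n^2=O(L_n)$. Also $b_n(M_n-X_{2,n})$ is tight by Lemma \ref{renyi}. Hence $\limsup_n\PP\{X_{2,n}\le u\}\to0$ as $t\to\infty$.

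For $|i-j|\ge\sqrt n$, the density of $(X_i,X_j)$ is at most $C\exp(-(x^2+y^2)/(2+2\theta_n))$. Moreover $u/\sqrt{1+\theta_n}=u_n-O(L_n/b_n)$, and the normal hazard rate is at most $u_n+1$ on $[0,u_n]$. So for some $K=K(t)$,
\[
\PP\{X_i>u,X_j>u\}\le C\,\overline\Phi\big(u/\sqrt{1+\theta_n}\big)^2\le Cn^{-2}e^{KL_n}.
\]
The sum of these bounds over $B_n$ tends to $0$, and Lemma \ref{sep} excludes $|I_1-I_2|<\sqrt n$. Now let $t\to\infty$.
\QED

From here on we regard the $e_i$ as vectors in the unit ball of $L^2(\PP)$, with norm $\|\cdot\|$, so that $\kappa(i,j)=\langle e_i,e_j\rangle$.

\begin{lem}\label{few}
Assume $D_n(L_n)\to0$. Fix $\delta,\eta\in(0,1)$, let $m=\lceil\delta\ell_n\rceil$, and put
\[
B_n=\Big\{(x,y)\in[1,n]^2:\ \frac1m\sum_{t=1}^m\kappa(x+t,y+t)>\eta\Big\}.
\]
Then for every $K$ we have $|B_n|\le n^2e^{-KL_n}$ for all large $n$.
\end{lem}

\pf{Lemma \ref{few}}
Put $\tau=\eta^2\delta/24$. We may take $K\ge1$ so large that $20e^{-K}\le\eta^2\delta\tau$. Suppose the bound fails for some large $n$. Then some $y$ has more than $ne^{-KL_n}$ partners $x$ in $B_n$. Cover $[1,n]$ by at most $2e^{KL_n}$ intervals of length $d=\lceil ne^{-KL_n}\rceil$. We obtain a set $x_0+A$ of partners with $1\le x_0\le n$, $A\subset[0,d)$ and $|A|\ge ne^{-2KL_n}/2$.

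Put $v_z=|A|^{-1}\sum_{a\in A}e_{z+a}$. Then $\sum_{t\le m}\langle v_{x_0+t},e_{y+t}\rangle>\eta m$, so $\sum_{t\le m}\|v_{x_0+t}\|^2>\eta^2m$. With $z_0=\max(x_0,\lfloor\eta^2m/2\rfloor)$, it follows that
\[
\sum_{z_0<z\le x_0+m}\|v_z\|^2\ge\eta^2m/2 .
\]
Cover $(z_0,x_0+m]$ by consecutive blocks of the form $(z,z+\ell_z]$, starting from $z=z_0$. All their left ends lie in $[z_0,2n]\subset[\sqrt n,2n]$, so \eqref{rate} gives
\[
L_n/2\le L_z\le 2L_n,\qquad\frac{\eta^2\delta n}{5L_n}\le\ell_z\le3\ell_n .
\]
The blocks have total length at most $4\ell_n$. Hence one of them satisfies
\[
3\tau\le\frac1{\ell_z}\sum_{i=z+1}^{z+\ell_z}\|v_i\|^2=\frac1{|A|^2}\sum_{a,a'\in A}\ \frac1{\ell_z}\sum_{i=z+1}^{z+\ell_z}\kappa(i+a,i+a').
\]
The inner average differs from $\gamma_{z,L_z}(|a-a'|)$ by at most
\[
2d/\ell_z\le20L_ne^{-KL_n}/(\eta^2\delta)\le\tau.
\]
So for some $a\in A$, at least $\tau|A|$ elements $a'$ have $\gamma_{z,L_z}(|a-a'|)\ge\tau$. They give at least $\tau|A|/2$ distinct lags, all less than $\ell_z$. By \eqref{count},
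\[
D_z(L_z)\ge\tau\big(\tau e^{-2KL_n}/12\big)^{1/L_z}\ge\tau^2e^{-4K}/12 .
\]
Since $z\ge\sqrt n$, this is impossible for large $n$.
\QED

\subsection{Necessity}

We now build a Gaussian sequence from the pattern itself. A periodic component forces the largest values to lie at mutual distances at which the pattern resembles itself. A slow wave then moves them to the end of the sample.

Two ideas are borrowed. Step 1 uses the principle that averaging over a set of density $\alpha$ leaves an object of complexity $\ln(1/\alpha)$, which underlies Chang's lemma \cite{Chang} and the almost-periodicity theorem of Croot and Sisask \cite{CS}. Step 3 is a zero-temperature version of the usual integration by parts for overlaps in spin glasses \cite{Tal}.

\begin{prop}\label{constr}
Let $L$ be a rate and $1\le s_n\le L_n$. If $D_n(s_n)\not\to0$, then there are $X\in\cG(L)$ and a subsequence as in Proposition \ref{form} for which $\PP\{\cP^+\ne\cP\}>0$.
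\end{prop}

\pf{Proposition \ref{constr}}
Choose $\eta\in(0,1/2]$ with $D_n(s_n)\ge2\eta$ for infinitely many $n$. Only such $n$ are considered. Put
\[
k=\lceil3200/\eta^2\rceil,\qquad\tau=\eta^4/256,\qquad C_\eta=\sqrt{2\ln(8/\eta)},\qquad\lambda=400k^2(C_\eta+2)/\tau .
\]
A further constant $\mu$, depending only on $\eta$, is chosen in Step 4. Write $s=s_n$, $\ell=\lceil n/\sqrt s\,\rceil$, $q=2\ell$, $N=5n$ and $b=b_N$.

\smallskip\noindent\emph{Step 1: a periodic sequence with a small maximum.}
By \eqref{count}, there is $A\subset[0,\ell)$ with $|A|\ge\eta^s\ell/2$ on which $\gamma_{n,s}$ has constant sign and modulus at least $\eta$. Let $f_x$, $x\in\mathbb Z$, be the $q$-periodic extension of $e_x$, $x\in(n,n+q]$. Put
\[
v_x=\frac1{|A|}\sum_{h\in A}f_{x+h},\qquad R(h)=\frac1q\sum_{x\bmod q}\langle v_x,v_{x+h}\rangle .
\]
Since $|\sum_{x=n+1}^{n+\ell}\langle e_x,v_x\rangle|\ge\eta\ell$, the Cauchy--Schwarz inequality gives $\eta^2/2\le R(0)\le1$.

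Let $Z^0$ be a centred $q$-periodic Gaussian sequence with covariance function $q^{-1}\sum_{x\bmod q}\langle f_x,f_{x+h}\rangle$. Then $Z_x=|A|^{-1}\sum_{h\in A}Z^0_{x+h}$ has covariance function $R$. By Jensen's inequality, for $t>0$,
\[
\exp\big(t\,\E\max_x|Z_x|\big)\le\E\frac1{|A|}\sum_{z\bmod q}e^{t|Z^0_z|}\le\frac{2q}{|A|}e^{t^2/2}.
\]
Optimizing over $t$ gives
\begin{equation}\label{width}
\E\max_x|Z_x|\le\sqrt{2\ln(2q/|A|)}\le C_\eta\sqrt s .
\end{equation}

\smallskip\noindent\emph{Step 2: the sequence $X$.}
Let $\xi_1,\dots,\xi_4$ be independent standard normal variables, independent of $Z$. Define
\[
S_i=\xi_1\cos\frac{\pi i}{2q}+\xi_2\sin\frac{\pi i}{2q},\qquad T_i=\xi_3\cos\frac iN+\xi_4\sin\frac iN,\qquad
H_i=\frac{\lambda\sqrt s\,Z_i+\lambda S_i+\mu\sqrt s\,T_i}{b}.
\]
The sequence $H$ is stationary. Its covariance function $c_n(\cdot)$ satisfies $0<c_n(0)\le(2\lambda^2+\mu^2)L_n/\ln n\to0$.

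Select $n_1<n_2<\cdots$ among the values of $n$ under consideration, and write $\delta_j=c_{n_j}(0)$ and $q_j$ for the corresponding period. We can arrange that
\[
\delta_1\le1/20,\qquad\delta_{j+1}\le\tfrac12\min(\delta_j,n_j^{-3}),\qquad n_j^4\le\sqrt{q_{j+1}} .
\]
Let $X$ have the correlation function
\begin{equation}\label{rho}
\rho_h=\Big(1-\sum_i\delta_i\Big)\I(h=0)+\sum_ic_{n_i}(h)\Big(1-\frac{|h|}{n_i^4}\Big)^+ .
\end{equation}
Each term is positive definite. For $h\ge2$, let $j$ be least with $n_j^4>h$. Then
\[
|\rho_h|\le2\delta_j\le C\frac{L_{n_j}}{\ln n_j}\le4C\frac{L_{n_j^4}}{\ln n_j^4}\le4C\frac{L_h}{\ln h},
\]
so $X\in\cG(L)$.

From now on $n=n_j$ and $j\to\infty$. Let $W$ be a stationary Gaussian sequence, independent of $H$ and its components, whose covariance is the first term of \eqref{rho} plus the terms with $i<j$. Put $X'=W+H$. On $[1,N]$, the covariance matrices of $X$ and $X'$ have all eigenvalues at least $0.9$, and their entries differ by at most $2n^{-3}$. Their Hilbert--Schmidt distance is $O(n^{-2})$. By the formula for Gaussian relative entropy and Pinsker's inequality, the two laws on $[1,N]$ are at total variation distance $o(1)$. We may therefore pass between $X$ and $X'$ in expectations of bounded functions. In Steps 3 and 4, positions and gaps refer to the sample $[1,N]$.

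\smallskip\noindent\emph{Step 3: the distances between the largest values.}
Let $\Xi$ be either of the independent components $\lambda\sqrt sZ/b$ and $\lambda S/b$ of $X'$, and let $c$ be its covariance function. Apply (G1) to $X'$ with $\xi=\Xi_i$ and $F(x)=\big(1-\exp(-b(x_i-\max_{i'\ne i}x_{i'}))\big)^+$, and sum over $i$. With $g$ denoting $b$ times the gap between the two largest terms, we get
\[
b\,\E\big\{e^{-g}\big(c(0)-c(I_1-I_2)\big)\big\}=\E\big\{\Xi_{I_1}(1-e^{-g})\big\}\le\E\max_i|\Xi_i| .
\]
Put $a(h)=R(0)-R(h)+1-\cos(\pi h/2q)$, which lies in $[0,4]$. By \eqref{width} and $\E\max_i|S_i|\le2$, the two inequalities add up to
\[
\E\{e^{-g}a(I_1-I_2)\}\le(C_\eta+2)/\lambda .
\]
Among $k$ independent standard exponential variables, the indices of the two largest form a uniform pair, and their gap is an independent standard exponential variable. So by Lemma \ref{renyi}, the left side equals $\E\sum_{l<m\le k}a(I_l-I_m)/(k(k-1))+o(1)$. Markov's inequality and the choice of $\lambda$ give
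\begin{equation}\label{frozen}
\PP\{a(I_l-I_m)\le\tau\text{ for all }l,m\le k\}\ge1-\tfrac1{400}-o(1).
\end{equation}
This holds whatever the value of $\mu$.

\smallskip\noindent\emph{Step 4: the largest values lie in the last period.}
Let $\Omega_1$ be the event
\[
\xi_3\le0,\qquad\xi_4\ge2,\qquad2\lambda\sqrt{\xi_1^2+\xi_2^2}\le\mu/5,\qquad\max_i|H_i|\le b_q/20 .
\]
The first two conditions together have probability greater than $0.011$. The third fails with probability $\exp(-\mu^2/200\lambda^2)$. The fourth fails with probability $o(1)$, because $\E\max_i|H_i|=O(s/b)=o(b_q)$.

On $\Omega_1$, the function $\xi_3\cos t+\xi_4\sin t$ has derivative at least $2\cos1>1$ on $[0,1]$. Also $\sqrt s\,q/N\ge2/5$, and $Z$ is $q$-periodic. Therefore
\begin{equation}\label{slope}
b(H_i-H_{i-rq})\ge\mu r/5\qquad\text{whenever }r\ge1\text{ and }1\le i-rq<i\le N .
\end{equation}
For $r\ge0$ put $Q_r=\max_{N-q<i\le N}(H_i+W_{i-rq})$. Given $Z$ and $\xi_1,\dots,\xi_4$, these variables have the same law. The covariance of $W$ vanishes at lags of at least $\sqrt q$. Since $W$ has a white noise component of variance at least $0.9$, we also have $\E\max_{1\le i\le q}W_i\ge0.9\,b_q$ for large $j$. On $\Omega_1$, Lemma \ref{var} thus bounds the conditional variance of $Q_r$ by $C_0/\ln q$. By Chebyshev's inequality, for large $j$,
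\[
\PP\big(\Omega_1\cap\{b(Q_r-Q_0)>\mu r/10\text{ for some }r\ge1\}\big)\le\sum_{r\ge1}\frac{400\,C_0b^2}{\mu^2r^2\ln q}\le\frac{C_1}{\mu^2},
\]
with $C_1$ absolute. On the rest of $\Omega_1$, \eqref{slope} shows that every $X_i'$ with $1\le i\le N-q$ is at most $Q_0-\mu/(10b)$, and $Q_0\le\max_{1\le i\le N}X'_i$.

By Lemma \ref{renyi}, $b(X_{1,N}-X_{k,N})$ converges in law to the maximum of $k-1$ independent standard exponential variables. Hence
\[
\PP\{I_l>N-q\text{ for all }l\le k\}\ge0.011-e^{-\mu^2/200\lambda^2}-C_1\mu^{-2}-ke^{-\mu/10}-o(1).
\]
We fix $\mu$ so that the three terms involving it add up to at most $0.001$. This choice depends only on $\eta$, as required in Step 2.

Put $\Delta_l=I_l-N$. For $|h|\le q$ we have $1-\cos(\pi h/2q)\ge(h/q)^2$. Combining the last bound with \eqref{frozen}, we find that for large $j$, with probability at least $1/200$,
\begin{equation}\label{good}
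-q<\Delta_l\le0,\qquad|\Delta_l-\Delta_m|\le\sqrt\tau\,q,\qquad R(\Delta_l-\Delta_m)\ge\eta^2/2-\tau\qquad(l,m\le k).
\end{equation}

\smallskip\noindent\emph{Step 5: the choice of the sample size.}
Let $\Psi(i_1,\dots,i_k)=\|k^{-1}\sum_le_{i_l}\|^2$ if all $i_l\ge1$, and $\Psi=0$ otherwise. Fix a vector $\Delta$ satisfying \eqref{good}, and put $w_x=k^{-1}\sum_lf_{x+\Delta_l-\Delta_1}$. By convexity of the squared norm,
\[
\frac1q\sum_{x\bmod q}\|w_x\|^2\ge\frac1q\sum_{x\bmod q}\Big\|\frac1{|A|}\sum_{h\in A}w_{x+h}\Big\|^2=\frac1{k^2}\sum_{l,m}R(\Delta_l-\Delta_m)\ge\frac{\eta^2}2-\tau .
\]
For all but at most $2\sqrt\tau q$ values $x\in(n,n+q]$, every point $x+\Delta_l-\Delta_1$ lies in $(n,n+q]$, where $f=e$. For such $x$, the number $n'=x-\Delta_1$ lies in $(n,n+2q]$, and $\|w_x\|^2=\Psi(n'+\Delta_1,\dots,n'+\Delta_k)$. Since $\tau+2\sqrt\tau\le\eta^2/4$, taking expectations gives
\[
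\sum_{n'=n+1}^{n+2q}\E\Psi(n'+\Delta_1,\dots,n'+\Delta_k)\ge\frac1{200}\cdot\frac{q\eta^2}4 .
\]
So some deterministic $n'=n_j'\in(n,n+2q]$ has a summand of at least $\eta^2/1600$.

By stationarity, $(n'+\Delta_l)_{l\le k}$ has the law of the positions of the $k$ largest terms of $X$ in $(n'-N,n']$. This interval contains $[1,n']$, because $n'\le N$. When those positions are all positive, they are $I^+_{1,n'},\dots,I^+_{k,n'}$. Consequently
\[
\frac1{k^2}\sum_{l,m\le k}\E\kappa(I^+_{l,n'},I^+_{m,n'})=\E\Psi(I^+_{1,n'},\dots,I^+_{k,n'})\ge\frac{\eta^2}{1600}.
\]
The diagonal terms contribute at most $1/k\le\eta^2/3200$. Apply Proposition \ref{form} to the sample sizes $n_j'$. By \eqref{f3}, $\E(\cP^+-\cP)^2\ge\eta^2/3200$.
\QED

\subsection{Proofs of the main results}

\pf{Theorem \ref{main}}
(i)$\Rightarrow$(ii). Let $X\in\cG(L)$, fix $\delta,\eta\in(0,1)$, and let $m$ and $B_n$ be as in Lemma \ref{few}. By Lemma \ref{shift},
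\[
\E\kappa(I_1,I_2)\le\E\frac1m\sum_{t=1}^m\kappa(I_1+t,I_2+t)+C\delta+o(1)\le\eta+\PP\{(I_1,I_2)\in B_n\}+C\delta+o(1).
\]
The probability tends to $0$ by Lemmas \ref{spread} and \ref{few}. Hence $\limsup\E\kappa(I_1,I_2)\le0$. The same holds for the two smallest terms, since $-X$ has the law of $X$. By \eqref{f3}, $\cP^+=\cP^-=\cP$ for every subsequence in Proposition \ref{form}. So \eqref{f1} gives \eqref{faith}, with centrings that do not depend on the pattern.

(ii)$\Rightarrow$(iii). By \eqref{faith}, the triple $(\cP,\,b_n(M_n(\vps)-U_n),\,b_n(M_n-U_n))$ converges in law in $[0,1]\times[-\infty,\infty)\times\mathbb R$ to
\[
\big(\cP,\ G_1+\ln\cP,\ \max\{G_1+\ln\cP,\,G_2+\ln(1-\cP)\}\big),
\]
where $G_1,G_2$ have distribution function $\Lambda$ and $G_1,G_2,\cP$ are independent. The variable $G_2-G_1$ is logistic. So, given $\cP$, the third coordinate minus the second has distribution function $h_x(\cP)$ for $x>0$. This function is continuous in $x$, and (iii) follows.

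(iii)$\Rightarrow$(i). Take any $X\in\cG(L)$ and any subsequence as in Proposition \ref{form}. By (iii) and \eqref{f2}, $\E\{h_x(\cP^+)\mid\cP\}=h_x(\cP)$ for each $x>0$. Letting $x\downarrow0$ gives $\E\{\cP^+\mid\cP\}=\cP$. Since $h_1$ is strictly concave, equality in Jensen's inequality forces $\cP^+=\cP$. Proposition \ref{constr} with $s_n=L_n$ now gives (i).
\QED

\pf{Corollary \ref{cor}}
a) Every sequence $1\le s_n=o(\ln n)$ is bounded above by the rate
\[
L_n=\sup_{h\ge2}s_h\min(1,\ln n/\ln h).
\]
Taking $s_n=\max(1,|\rho_n|\ln n)$ shows that every $X$ with $\rho_n\to0$ lies in some $\cG(L)$. Sufficiency therefore follows from Theorem \ref{main}. Conversely, suppose $D_n(s_n)\not\to0$, and take $X$ from Proposition \ref{constr} with the rate above. The last two parts of the preceding proof, applied to this $X$, show that $\vps$ is not faithful for it.

b) The limit $\cP$ is shift invariant, so $\gamma_{n,s}(h)=\kappa(h)$. If \eqref{power} holds and $1\le s_n=o(\ln n)$, then \eqref{count} gives $D_n(s_n)\le\eta+(C\ell^{-c})^{1/s_n}\to\eta$ for every $\eta>0$. If \eqref{power} fails for some $\eta$ and all $c$, there are $r_j\to\infty$ and $1\le t_j=o(\ln r_j)$ such that a proportion at least $e^{-t_j}$ of the lags $h<r_j$ have $|\kappa(h)|\ge\eta$. For $n=\lfloor r_j\sqrt{t_j}\rfloor$ and $s=t_j$ we have $\ell=r_j$, so $D_n(s)\ge\eta/e$. The first assertion now follows from a). For the second, take $L_n\equiv1$. Then $D_n(1)=n^{-1}\sum_{h<n}|\kappa(h)|$, and by Wiener's lemma this tends to $0$ exactly when the spectral measure has no atoms.

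c) Take $L_n\equiv1$. If the exponential sums are uniformly $o(n)$, then $D_n(1)\to0$ by \eqref{pars}. Conversely, let $D_n(1)\to0$, fix $\delta\in(0,1)$ and put $r=\lceil\delta n\rceil$. Averaging over the shifts $0,\dots,r-1$ and using the Cauchy--Schwarz inequality (van der Corput's argument), we get
\[
\frac1n\Big|\sum_{j=n+1}^{2n}e_j\exp(\mathrm ij\omega)\Big|\le\frac{2r}n+\Big(\frac{2n}rD_n(1)+\frac{2r}n\Big)^{1/2}.
\]
As $\delta$ is arbitrary, the left side tends to $0$ uniformly in $\omega$. Apart from $O(\ln n)$ points, $[1,n]$ is the disjoint union of the blocks $(z,2z]$ with $z=\lfloor n/2^i\rfloor$, $i\ge1$. The claim follows by summing over these blocks.
\QED

\end{document}
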